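# Inexact Newton Methods from a Single Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a zero of $F:R^n\to R^n$, and suppose that the Jacobian exists near $x^*$ and is continuous and nonsingular at $x^*$. Dembo, Eisenstat and Steihaug proved that inexact Newton methods converge locally, and linearly in the norm $\|F'(x^*)\cdot\|$, whenever the forcing terms are bounded by a constant less than one. We derive this theorem in a few lines from one estimate, which compares the residual of an arbitrary step with the error after that step. The proof uses no bound on the inverse Jacobian at the iterates, no preliminary bound on the step, and no mean value theorem. The same estimate yields both directions of their characterization of superlinear convergence and, when the Jacobian is Hölder continuous at $x^*$, of their characterizations of strong and weak order.

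## 1. Introduction.

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

and assume throughout that $F:R^n\to R^n$ satisfies the following conditions:

1. $F(x^*)=0$ for some $x^*\in R^n$.
2. $F'$ exists in a neighborhood of $x^*$ and is continuous at $x^*$.
3. The matrix $A\equiv F'(x^*)$ is nonsingular.

Fix any norm $\|\cdot\|$ on $R^n$, and use the same symbol for the induced matrix norm. An *inexact Newton method* with nonnegative *forcing sequence* $\{\eta_k\}$ passes from $x_k$ to $x_{k+1}=x_k+s_k$ by any step whose *residual*

$$r_k\equiv F(x_k)+F'(x_k)s_k \tag{1.2}$$

satisfies

$$\|r_k\|\le\eta_k\|F(x_k)\|. \tag{1.3}$$

The local theory of these methods is due to Dembo, Eisenstat and Steihaug [2]. Their main theorem gives local linear convergence, for $\sup_k\eta_k<1$, in the norm

$$\|y\|_*\equiv\|Ay\|.$$

They also characterize faster convergence in terms of the residuals. Our purpose is to simplify the proofs while keeping the conclusions and the weakest hypotheses mentioned in [2], namely 1–3.

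The linear case shows what to do. If $F(x)=A(x-x^*)$, then

$$\|F(x_k)\|=\|x_k-x^*\|_*,\qquad \|r_k\|=\|x_{k+1}-x^*\|_*,$$

so that (1.3) already *is* the assertion of linear convergence. For nonlinear $F$ we estimate the defect in these two equalities. The defect in the second involves the new error itself, but with a small coefficient, so that term can be moved to the other side. The Newton equations never have to be solved for the new error.

Local convergence is proved in § 2, where we also compare the argument with earlier ones and give the sources of its ingredients. The characterizations of order follow in § 3, and § 4 records some by-products. An appendix shows that the one constant chosen in the main proof cannot be enlarged.

## 2. Local convergence.

For $x$ in the neighborhood where $F'$ exists, write $e=x-x^*$, and let $\omega(x)$ be the least nonnegative number such that

$$\|F(x)-Ae\|\le\omega(x)\|e\|_*,\qquad \|[F'(x)-A]v\|\le\omega(x)\|v\|_*\quad\text{for all } v\in R^n. \tag{2.1}$$

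Since $\|\cdot\|_*$ is a norm equivalent to $\|\cdot\|$, the definition of $F'(x^*)$ and the continuity of $F'$ at $x^*$ say precisely that

$$\omega(x)\to0\quad\text{as } x\to x^*.$$

**LEMMA 2.1.** *Let $s\in R^n$ be arbitrary, and put $r=F(x)+F'(x)s$ and $e_+=e+s$. Then*

$$\|r-Ae_+\|\le\omega(x)\,\bigl(2\|e\|_*+\|e_+\|_*\bigr). \tag{2.2}$$

*Proof.* Apply (2.1) to the two terms in

$$r-Ae_+=[F(x)-Ae]+[F'(x)-A](e_+-e).\qquad\text{Q.E.D.}$$

From now on, $e_k\equiv x_k-x^*$.

**THEOREM 2.2** ([2, Theorem 2.3]). *Suppose that $\eta_k\le\eta<t<1$ for all $k$. There is an $\varepsilon>0$ with the following property. If $\|x_0-x^*\|\le\varepsilon$, then a step satisfying (1.3) exists at every stage and, however these steps are chosen,*

$$\|x_{k+1}-x^*\|_*\le t\,\|x_k-x^*\|_*\quad\text{for all } k\ge0. \tag{2.3}$$

*In particular, $x_k\to x^*$.*

*Proof.* Let $\delta=(t-\eta)/(2+t+\eta)\in(0,1)$, and let $B$ be a closed $\|\cdot\|_*$-ball about $x^*$, of positive radius, on which $\omega\le\delta$. Suppose that $x_k\in B$.

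A step exists because $F'(x_k)$ is nonsingular: if $F'(x_k)v=0$, then $\|v\|_*\le\delta\|v\|_*$ by (2.1), so $v=0$.

For any step satisfying (1.3), we have $\|r_k\|\le\eta(1+\delta)\|e_k\|_*$ by (2.1). Hence, by (2.2),

$$(1-\delta)\|e_{k+1}\|_*\le\|r_k\|+2\delta\|e_k\|_*\le[\eta(1+\delta)+2\delta]\,\|e_k\|_*=(1-\delta)\,t\,\|e_k\|_*.$$

This is (2.3), and it puts $x_{k+1}$ in $B$. It therefore suffices to take $\varepsilon$ so small that $\|x_0-x^*\|\le\varepsilon$ implies $x_0\in B$. Q.E.D.

The proof in [2] expresses $e_{k+1}$ by means of $F'(x_k)^{-1}$. It then needs the continuity of matrix inversion, an identity with two perturbed factors, and a constant for converting between the two norms, which enters both the contraction factor and the induction. The textbook treatments of Kelley [6, § 6.1] and Nocedal and Wright [7, §§ 7.1, 11.1] also rest on a bound for $F'(x_k)^{-1}$, used either to compare the step with the exact Newton step or to bound the step before expanding $F(x_{k+1})$. The analysis of Ferreira and Gonçalves [5], which supplies a convergence radius under a majorant condition, uses the Banach perturbation lemma and an estimate of the Newton step. None of these intermediate results is needed above. The nonsingularity of $F'(x_k)$ serves only to show that a step exists.

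The ingredients of our proof have precedents. The norm $\|\cdot\|_*$ is that of [2]. The identity in Lemma 2.1 is a rearrangement of one used in [2] for the necessity half of Theorem 3.3 there, and a similar identity underlies the theorem of Dennis and Moré [3]. The closest arguments known to us are those for generalized equations by Dontchev and Rockafellar [4] and by Cibulka, Dontchev and Kruger [1, § 6]. They too invoke regularity only at the solution and absorb a small multiple of the new error, and we claim no novelty for that device. The simplification comes from applying it to the difference $r-Ae_+$ in the norm $\|\cdot\|_*$. No regularity modulus then appears, every $\eta<1$ is covered, and the estimate can be read in both directions, as we do next.

## 3. Order of convergence.

In this section $\{x_k\}$ is any sequence converging to $x^*$ at whose points $F'$ exists, and $r_k$ is given by (1.2) with $s_k=x_{k+1}-x_k$. No bound on the forcing sequence is assumed.

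For nonnegative sequences, $u_k=O(v_k)$ means that $u_k\le Cv_k$ eventually for some $C>0$, and $u_k=o(v_k)$ means that this holds eventually for every $C>0$. Zero terms thus need no separate treatment.

**DEFINITION.** Let $q>1$. The convergence $x_k\to x^*$ is

1. *superlinear* if $\|e_{k+1}\|=o(\|e_k\|)$;
2. of *(strong) order at least $q$* if $\|e_{k+1}\|=O(\|e_k\|^q)$;
3. of *weak order at least $q$* if $\limsup_{k\to\infty}\|e_k\|^{1/q^k}<1$.

The same terms apply to other convergent sequences. None of them is affected by a change to an equivalent norm, so we may work with

$$a_k\equiv\|e_k\|_*,\qquad \omega_k\equiv\omega(x_k).$$

**DEFINITION.** For $0<p\le1$, we call $F'$ *Hölder continuous with exponent $p$ at $x^*$* if $\|F'(x)-A\|\le L\|x-x^*\|^p$ for some constant $L$ and all $x$ near $x^*$.

**LEMMA 3.1.** *For all large $k$,*

$$\tfrac12a_k\le\|F(x_k)\|\le2a_k, \tag{3.1}$$

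$$a_{k+1}\le2\|r_k\|+4\omega_ka_k,\qquad \|r_k\|\le2a_{k+1}+2\omega_ka_k. \tag{3.2}$$

*If $F'$ is Hölder continuous with exponent $p$ at $x^*$, then $\omega_k=O(a_k^p)$.*

*Proof.* As soon as $\omega_k\le\frac12$, (3.1) follows from (2.1), and (3.2) from (2.2), by the triangle inequality.

For the last assertion we use the mean value inequality [8, § 3.2]: a differentiable $g:[0,1]\to R^n$ satisfies $\|g(1)-g(0)\|\le\sup_\tau\|g'(\tau)\|$. With $g(\tau)=F(x^*+\tau e)-\tau Ae$, it gives

$$\|F(x)-Ae\|\le L\|e\|^p\|e\|$$

for $x$ near $x^*$. Also $\|[F'(x)-A]v\|\le L\|e\|^p\|v\|$. Since $\|y\|\le\|A^{-1}\|\,\|y\|_*$ for all $y$, we obtain $\omega(x)\le L\|A^{-1}\|^{1+p}\|e\|_*^p$. Q.E.D.

**THEOREM 3.2** ([2, Theorem 3.3]). *Let $x_k\to x^*$. The convergence is superlinear exactly when*

$$\|r_k\|=o(\|F(x_k)\|).$$

*If $F'$ is Hölder continuous with exponent $p$ at $x^*$, the convergence has order at least $1+p$ exactly when*

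$$\|r_k\|=O(\|F(x_k)\|^{1+p}).$$

*Proof.* Since $\omega_ka_k=o(a_k)$, (3.2) shows that if either of $a_{k+1}$ and $\|r_k\|$ is $o(a_k)$, then so is the other. In the Hölder case $\omega_ka_k=O(a_k^{1+p})$, so the same is true with $O(a_k^{1+p})$ in place of $o(a_k)$. By (3.1), $a_k$ may be replaced by $\|F(x_k)\|$ in these bounds. Q.E.D.

For weak order, we replace the sum in (3.2) by a maximum, which commutes with taking roots.

**THEOREM 3.3** ([2, Theorem 3.4]). *Let $x_k\to x^*$, and let $F'$ be Hölder continuous with exponent $p$ at $x^*$. The convergence has weak order at least $1+p$ exactly when $r_k\to0$ with weak order at least $1+p$.*

*Proof.* Put $q=1+p$, and note that a positive constant factor does not change $\limsup u_k^{1/q^k}$.

Suppose that $\lambda\equiv\limsup a_k^{1/q^k}<1$. By (3.2), $\|r_k\|\le4\max\{a_k,a_{k+1}\}$ for large $k$. Therefore

$$\limsup\|r_k\|^{1/q^k}\le\max\{\lambda,\lambda^q\}<1.$$

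Suppose instead that $r_k\to0$ with weak order at least $q$. By Lemma 3.1, there is a $c>0$ such that $a_{k+1}\le\max\{4\|r_k\|,\,c^pa_k^q\}$ for large $k$. By hypothesis, there is a $\theta\in(0,1)$ such that $4c\|r_k\|\le\theta^{q^{k+1}}$ for large $k$. Hence, for all $k$ from some $K$ on,

$$ca_{k+1}\le\max\{\theta^{q^{k+1}},\,(ca_k)^q\}.$$

In terms of $\beta_k\equiv(ca_k)^{1/q^k}$, this reads

$$\beta_{k+1}\le\max\{\theta,\beta_k\}.$$

Since $a_k\to0$, we may take $K$ so large that $\beta_K<1$. Then $\beta_k\le\max\{\theta,\beta_K\}<1$ for all $k\ge K$. Q.E.D.

**COROLLARY 3.4** ([2, Corollary 3.5]). *Let $x_k\to x^*$, and let (1.3) hold. In (b) and (c), assume also that $F'$ is Hölder continuous with exponent $p$ at $x^*$.*

*(a) If $\eta_k\to0$, the convergence is superlinear.*

*(b) If $\eta_k=O(\|F(x_k)\|^p)$, it has order at least $1+p$.*

*(c) If $\eta_k\to0$ with weak order at least $1+p$, it has weak order at least $1+p$.*

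*Proof.* Insert (1.3) in Theorems 3.2 and 3.3. For (c), note that $\{F(x_k)\}$ is bounded. Q.E.D.

## 4. Applications.

Because Lemma 2.1 uses nothing but (2.1), several further statements can be read off from it.

*The exact linear rate.* Suppose that $x_k\to x^*$ and $x_k\ne x^*$ for all $k$. For large $k$, put

$$\kappa_k=\frac{\|e_{k+1}\|_*}{\|e_k\|_*},\qquad \rho_k=\frac{\|r_k\|}{\|F(x_k)\|}.$$

Dividing (2.2) by $\|e_k\|_*$ and using (2.1), we find

$$(1-\omega_k)\kappa_k\le(1+\omega_k)\rho_k+2\omega_k,\qquad (1-\omega_k)\rho_k\le(1+\omega_k)\kappa_k+2\omega_k.$$

Adding $1-\omega_k$ to both sides of each inequality gives

$$\frac{1-\omega_k}{1+\omega_k}\le\frac{1+\kappa_k}{1+\rho_k}\le\frac{1+\omega_k}{1-\omega_k}.$$

Thus $\limsup\kappa_k=\limsup\rho_k$. The relative residuals determine the asymptotic contraction factor in $\|\cdot\|_*$.

*Approximate Jacobians.* Let $\delta$ and $B$ be as in the proof of Theorem 2.2, and replace $F'(x_k)$ in (1.2) by any matrix $J_k$ with $\|[J_k-A]A^{-1}\|\le\delta$. The second inequality in (2.1) then holds with $J_k$ and $\delta$, so the same proof gives (2.3) for every $x_0\in B$. In particular, one may keep $J_k=F'(x_0)$ throughout and still solve the linear systems only to relative accuracy $\eta$.

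*Banach spaces.* Let $F$ map one Banach space into another, with Fréchet derivatives in condition 2, and let $A$ have a bounded inverse. The only argument above that depends on finite dimension is the one for the existence of a step. It is replaced by the observation that $F'(x_k)A^{-1}$ lies within $\delta<1$ of the identity, and so is invertible by the Neumann series. All the results of §§ 2 and 3 therefore remain valid.

## Appendix: Sharpness of the constant.

The proof of Theorem 2.2 shows that (2.3) holds on every $\|\cdot\|_*$-ball about $x^*$ on which $\omega\le\delta$. Here $\delta$ is characterized by

$$(1+\eta)\frac{1+\delta}{1-\delta}=1+t.$$

No larger constant has this property for all $F$.

To see this, let $\delta<d<1$. Take a continuous $h:R\to[-1,1]$ with $h(0)=0$ and $h(1)=-1$, and set

$$F(x)=x+d\int_0^xh(u)\,du,\qquad m=\int_0^1h(u)\,du.$$

Then $x^*=0$, $A=1$, and $\omega\le d$ everywhere. From $x_0=1$, the step with residual $r_0=-\eta F(1)$ satisfies (1.3) with $\eta_0=\eta$ and leads to

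$$-x_1=(1+\eta)\frac{1+dm}{1-d}-1.$$

We can choose $h$ so that $m$ is as close to $1$ as we please. Since $d>\delta$, we then have $|x_1|>t|x_0|$.
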